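# On lower bounds for estimating the Hurst parameter of rough volatility models with two or more factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Schied (arXiv 2504.09276) estimate the Hurst parameter $H$ from $N$ observations of the integrated variance, when the spot variance is an unknown nondegenerate $C^2$-function of a drifted fractional Brownian motion. Their error bound is $N^{-(H/2\wedge1/4)}$, up to a logarithm. This paper shows that no estimator can remove the dependence of the rate on $H$ once a second factor is admitted. Let $H<1/2$, and let the spot variance be an unknown function of $d\ge2$ independent fractional Brownian motions of index $H$, with bounded Hessian and with gradient bounded away from zero and infinity. For fixed $d$, the minimax exponent is $2H\wedge\frac12$ if $H\ge1/6$, and it lies in $[2H,1/3]$ if $H<1/6$. Hence it equals $1/2$ if and only if $H\ge1/4$. For additive functions of at least $2\vee N^{1-6H}$ factors, under a regularity condition on the mean, it is $2H\wedge\frac12$ for every $H<1/2$. Wherever we determine the exponent, the estimator of Han and Schied attains it. The lower bounds do not cover the case of one factor.

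## 1. Introduction and statement of the main results

Let an asset price follow $dS_t=\sigma_tS_t\,d\mathsf B_t$ for a Brownian motion $\mathsf B$. In a typical rough volatility model, $\sigma_t^2=g(X_t)$, where $X$ behaves locally like a fractional Brownian motion with Hurst parameter $H<1/2$. Gatheral, Jaisson and Rosenbaum [7] report values of $H$ near $0.1$. We call $g$ the *link*. Since $\sigma$ is latent, $H$ has to be inferred from prices or from the integrated variance
$$Y_t=\langle\log S\rangle_t=\int_0^t\sigma_s^2\,ds .$$

For the exponential link, estimators were developed by Bolko et al. [2] and Fukasawa et al. [6], and Chong et al. [3] found the minimax rate $N^{-1/(4H+2)}$ for $N$ observed prices. Han and Schied [9] proposed an estimator that does not require knowledge of the link. From the values of a function $y$ on the grid of mesh $1/N$, where $N=2^{n+2}$, they form
$$\vartheta_{n,k}=2^{3n/2+3}\Big(y\big(\tfrac{4k}{N}\big)-2y\big(\tfrac{4k+1}{N}\big)+2y\big(\tfrac{4k+3}{N}\big)-y\big(\tfrac{4k+4}{N}\big)\Big),\qquad \widehat{\mathscr R}_n(y)=1-\frac1{2n}\log_2\sum_{k=0}^{2^n-1}\vartheta_{n,k}^2 .$$
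Given $m\in\mathbb N$, $\alpha_0>0$, $\alpha_1,\dots,\alpha_m\ge0$ and $n\ge m+2$, their *sequential scale estimator* is
$$\mathscr R_n^s(y)=\widehat{\mathscr R}_n(\lambda_ny),\qquad \lambda_n=\operatorname*{arg\,min}_{\lambda>0}\sum_{k=n-m}^n\alpha_{n-k}\big(\widehat{\mathscr R}_k(\lambda y)-\widehat{\mathscr R}_{k-1}(\lambda y)\big)^2 .$$
In [10, Theorem 1.2] they consider a fractional Brownian motion $X$ with a suitable drift and a link $g\in C^2(\mathbb R)$ with $\int_0^1g'(X_s)^2ds>0$, and they prove that
$$|\mathscr R_n^s(Y)-H|=\mathcal O\big(\sqrt n\,2^{-(\frac H2\wedge\frac14)n}\big)\qquad\text{a.s.}\tag{1.1}$$
They point out that this rate deteriorates for the small values of $H$ that matter in practice.

Two questions follow: how far can the exponent in (1.1) be raised, and is its decay as $H\downarrow0$ a defect of the estimator? Work on quadratic variations suggests an answer to the first. Nourdin [15] found an error of order $N^{-2H}$ in weighted quadratic variations for $H<1/4$. Liu and Wang [12] obtained the rate $N^{-(2H\wedge1/2)}$ for power variations of processes that are controlled, to sufficiently high order, by one fractional Brownian motion. These results concern particular statistics. The error $N^{-2H}$ in them is a bias, which another estimator might remove. We are not aware of an earlier lower bound showing that an unknown smooth link slows down every estimator.

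We prove such a bound when the variance has more than one factor. Let $W^H$ be a vector of $d$ independent fractional Brownian motions with Hurst parameter $H$, and let $\mathbb P_{H,g}$ be the law of
$$Y_t=\int_0^tg(W_s^H)\,ds,\qquad 0\le t\le1 .$$
An estimator $\widehat H_N$ is any measurable function of $(Y_{i/N})_{i=1}^N$.

**Definition 1.1.** Fix $L\ge2$. The class $\mathcal G_d$ consists of all $g\in C^2(\mathbb R^d)$ that satisfy
$$1/L\le|\nabla g|\le L,\qquad \|\nabla^2g\|_{\rm HS}\le L$$
everywhere, where HS denotes the Hilbert–Schmidt norm. The class $\mathcal A_d$ consists of those $g\in\mathcal G_d$ that are additive, $g(x)=\sum_lg_l(x_l)$, and for which $v\mapsto\mathbb E\,g(\sqrt v\,\mathsf Z)$ is $L$-Lipschitz on $[0,1]$. Here $\mathsf Z$ is standard normal in $\mathbb R^d$.

The last condition prevents the mean of the spot variance from having a trend of size $\sqrt d$. Our main result is the following lower bound. Its case $\kappa=0$ applies to two factors.

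**Theorem 1.2.** *Let $H\in(0,1/2)$, $\kappa\in[0,1]$ and $d_N\ge2\vee N^\kappa$, and let*
$$\rho>\Big(2H\vee\frac{1-\kappa}3\Big)\wedge\frac12 .\tag{1.2}$$
*Then, for every open interval $\mathcal I\subset(0,1/2)$ containing $H$,*
$$\liminf_{N\uparrow\infty}\ \inf_{\widehat H_N}\ \sup_{H'\in\mathcal I,\ g\in\mathcal A_{d_N}}\mathbb P_{H',g}\big(|\widehat H_N-H'|\ge N^{-\rho}\big)\ge\frac12 .$$

To assess its sharpness we need an upper bound that requires only two derivatives, allows several factors, and is uniform in the link. Its exponent is the one suggested by [12, 15].

**Theorem 1.3.** *Let $\mathcal I\subset(0,1/2)$ be a compact interval. There is a constant $C=C(\mathcal I,L,m,d)$ such that, for all $H\in\mathcal I$, $g\in\mathcal G_d$, $\varepsilon\in(0,1]$ and $N=2^{n+2}$ with $n\ge m+2$,*
$$\mathbb P_{H,g}\big(|\mathscr R_n^s(Y)-H|\ge\varepsilon\big)\le C\varepsilon^{-2}N^{-(4H\wedge1)} .$$
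*For $g\in\mathcal A_d$, the constant can be chosen independently of $d$.*

Given classes of links $\mathcal C_N$, call $\rho$ *attainable at $H$* if there are estimators and an open interval $\mathcal I\ni H$ such that
$$\sup_{H'\in\mathcal I,\ g\in\mathcal C_N}\mathbb P_{H',g}\big(|\widehat H_N-H'|\ge N^{-\rho}\big)\longrightarrow0\qquad\text{as }N=2^{n+2}\uparrow\infty .$$
The *minimax exponent* $\rho^*(H)$ is the supremum of the attainable $\rho$. The two theorems, with $\kappa=0$ and $\kappa=(1-6H)^+$ respectively, give the two parts of the following corollary.

**Corollary 1.4.** *Let $H\in(0,1/2)$.*

*(a) For $\mathcal C_N=\mathcal G_d$ with fixed $d\ge2$, we have $\rho^*(H)=2H\wedge\frac12$ if $H\ge\frac16$, and $2H\le\rho^*(H)\le\frac13$ if $H<\frac16$. In particular, $\rho^*(H)=\frac12$ if and only if $H\ge\frac14$.*

*(b) For $\mathcal C_N=\mathcal A_{d_N}$ with $d_N\ge2\vee N^{1-6H}$, we have $\rho^*(H)=2H\wedge\frac12$.*

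*In both cases, the sequential scale estimator attains every exponent below $2H\wedge\frac12$.*

**Remark 1.5.** Theorem 1.3 and the Borel–Cantelli lemma give the almost sure rate $\mathcal O(n2^{-(2H\wedge1/2)n})$ for $g\in\mathcal G_d$. For $H\le1/4$, this exponent is four times the one in (1.1). Corollary 1.4 shows that it cannot be raised by any method that works uniformly over $\mathcal A_d$ for all $d$. If $H\ge1/6$, two factors already rule this out.

**Remark 1.6.** The lower bound remains valid in any larger model, for instance one with drift. It also survives two natural restrictions.

- *More smoothness.* If all derivatives of orders $2,\dots,k$ are required to be bounded by $L$, Theorem 1.2 holds with $2H$ replaced by $2(k-1)H$ in (1.2). This is checked at the end of Section 2.
- *Monotonicity.* For $d=2$, our links have gradients uniformly close to $(1,0)$. Rotating the coordinates by $\pi/4$ does not change the law of $Y$, and it yields links in $\mathcal G_2$ that increase in both variables.

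**Remark 1.7.** We do not determine $\rho^*(H)$ for fixed $d$ and $H<1/6$, and we prove no lower bound for $d=1$. Theorem 1.2 concerns uniform rates: the unfavorable links depend on $N$.

Informally, the two-factor example is $g(x)\approx x_1+N^{-H}f(N^Hx_2)$, where $f$ is a trigonometric sum with slope of order $\sqrt\delta$. We choose $f$ so that the data have essentially the covariance produced by a linear link and the Hurst parameter $(1-\delta)H$. The bound on the Hessian permits $\delta\approx N^{-2H}$. Imitating a different power law over the observable scales is the device used by Giraitis, Robinson and Samarov [8] for Gaussian time series. Writing a power as a mixture of Gaussian kernels goes back to Schoenberg [17].

The main difficulty is that our data are not Gaussian, so their higher-order structure could reveal $f$. We exclude this by a nonlinear filtering argument. The closeness of a weak signal in white noise to its Gaussian counterpart has been studied for a fixed signal; see, e.g., Binia [1]. Here we need an estimate in which the total signal energy and the dependence length both diverge.

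## 2. Proof of Theorem 1.2

Constants $c,C>0$ do not depend on $N$, and $N$ is taken large. A quantity is *negligible* if it is $\mathcal O(N^{-q})$ for every $q$. We write TV for total variation distance and $\|\cdot\|$ for the operator norm. By [4, Theorem 1.1], positive definite matrices satisfy
$$\mathrm{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le\tfrac32\big\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\big\|_{\rm HS}.\tag{2.1}$$

We rescale time so that the observations are one unit apart. For a process $X$, put $\bar X_i=\int_{i-1}^iX_t\,dt$ and $\bar X=(\bar X_i)_{i=1}^N$. For $x\in\mathbb R^N$, put $\Delta x=(x_{i+1}-x_i)_{i<N}$. Suppose that $X$ is centered and has stationary increments, with variogram $V(t)=\mathbb E(X_{s+t}-X_s)^2$. Then $\Delta\bar X$ has the Toeplitz covariance matrix $\Sigma(V)$ with entries
$$\gamma_k(V)=\frac12\int\chi(t-k)\big(V(t+1)-2V(t)+V(t-1)\big)\,dt,\qquad\chi(t)=(1-|t|)^+ .\tag{2.2}$$
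We use this linear formula for arbitrary even functions $V$. Let $T(\psi)$ be the Toeplitz matrix of order $N-1$ with entries $\frac1{2\pi}\int_{-\pi}^\pi\psi(\lambda)e^{\mathrm ik\lambda}d\lambda$. The spectral representation of fractional Brownian motion gives $\Sigma(|t|^{2H})=T(\phi_H)$, where
$$\phi_H(\lambda)=\Gamma(2H+1)\sin(\pi H)\,|1-e^{\mathrm i\lambda}|^4\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-3-2H}\asymp|\lambda|^{1-2H}.\tag{2.3}$$

The proof has the following steps.

- Lemmas 2.1 and 2.2 construct a perturbation whose effect on the covariance imitates a change of $H$.
- Lemmas 2.3 and 2.4 show that a weak, rapidly mixing signal in white noise is close in total variation to a Gaussian vector.
- Lemmas 2.5 and 2.6 apply this to the perturbation.
- A testing argument then gives the theorem.

**Lemma 2.1.** *Let $H\in(0,1/2)$ and $\Sigma\ge c\,T(\phi_H)$. Then $\|\Sigma^{-1}\|\le CN$, and every bounded even function $\psi$ satisfies*
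$$\big\|\Sigma^{-1/2}T(\psi)\Sigma^{-1/2}\big\|_{\rm HS}^2\le CN\int_{-\pi}^\pi\psi(\lambda)^2|\lambda|^{4H-2}\,d\lambda .$$

*Proof.* Let $w(\lambda)=|\lambda|^{1-2H}$. By (2.3), it suffices to treat $\Sigma=T(w)$. Every $P$ in the span of $e^{\mathrm i\lambda},\dots,e^{\mathrm i(N-1)\lambda}$ is reproduced by convolution with a Dirichlet kernel $\mathcal D$, and $|\mathcal D(x)|^2\le C(N^2\wedge|x|^{-2})$ on $[-\pi,\pi]$. Splitting the integral at $|\mu|=|\lambda|/2$ gives
$$\int_{-\pi}^\pi\frac{|\mathcal D(\lambda-\mu)|^2}{w(\mu)}\,d\mu\le\frac{CN}{w(\lambda)}+\frac{CN}{|\lambda|}\int_{|\mu|<|\lambda|/2}\frac{d\mu}{w(\mu)}\le\frac{CN}{w(\lambda)} .$$
The Cauchy–Schwarz inequality therefore yields $|P(\lambda)|^2\le CNw(\lambda)^{-1}\int|P|^2w$. Integrating in $\lambda$ proves the first claim.

The same bound shows that an orthonormal basis $(P_j)$ of this span in $L^2(w\,d\lambda/2\pi)$ satisfies $w\sum_j|P_j|^2\le CN$. The squared norm in the second claim equals $\sum_{j,k}|\langle(\psi/w)P_j,P_k\rangle|^2$. By Bessel's inequality, this is at most $\int(\psi/w)^2\,w\sum_j|P_j|^2\,d\lambda$. ∎

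Until the proof of the theorem itself, we assume $H<1/4$ and fix
$$2H\vee\tfrac{1-\kappa}3<\rho<\tfrac12,\qquad 1-2\rho<b<(\rho+\kappa)\wedge1 .$$
Such a $b$ exists because $3\rho>1-\kappa$. For $\eta\in(0,\rho)$, define
$$\delta=N^{-\rho},\qquad M=N^{1-2\rho+\eta},\qquad B=\lfloor N^b\rfloor,\qquad D=1\vee(\lceil N^\kappa\rceil-1),$$
$$A=\sqrt\delta\,N^{2\eta},\qquad\omega=N^{-2\eta}M^{-H},\qquad a=AN^\eta D^{-1/2}.$$
Here $D$ will be the number of additional factors, $M$ the longest time scale of the perturbation, and $B$ the length of a conditioning window. We have $N^\kappa/2\le D\le N$. We fix $\eta$ so small that
$$N^{H+\eta}A\to0,\quad \frac A\omega\to0,\quad\omega B^H\ge N^\eta,\quad a^2B\to0,\quad Da^2(\log N)^3\sqrt{N/B}\to0 .\tag{2.4}$$
The first two relations use $\rho>2H$, the third and fifth use $b>1-2\rho$, and the fourth uses $b<\rho+\kappa$.

**Lemma 2.2.** *There are $\varsigma=\varsigma_N\to1$, amplitudes $A_1,\dots,A_J>0$ and frequencies $0=\xi_0<\xi_1<\dots<\xi_J\le N^\eta$ such that*
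$$\xi_j-\xi_{j-1}\ge\omega\quad(1\le j\le J),\qquad\sum_{j=1}^JA_j\xi_j\le A,\tag{2.5}$$
*and such that the variograms*
$$V_0(t)=|t|^{2H(1-\delta)},\qquad V_1(t)=\varsigma^2|t|^{2H}+\sum_{j=1}^JA_j^2\big(1-e^{-\xi_j^2|t|^{2H}/2}\big)$$
*satisfy $\mathrm{TV}\big(\mathcal N(0,\Sigma(V_0)),\mathcal N(0,\Sigma(V_1))\big)\to0$.*

*Proof. Construction.* Put $c_\delta=\delta(1-\delta)/\Gamma(1+\delta)$ and
$$\varphi_r(z)=\frac{1-e^{-zr}-zr}{z^2}=-r^2\int_0^1(1-x)e^{-zrx}\,dx .$$
Let $z_k=M^{-2H}(1+N^{-\eta})^k$ for $k\ge0$, and let $\bar z$ be the first $z_k$ with $z_k\ge N^\eta$. The identity $r^{1-\delta}=c_\delta\int_0^\infty(1-e^{-zr})z^{\delta-2}dz$ can be written as
$$r^{1-\delta}=\frac{c_\delta\bar z^\delta}\delta\,r+c_\delta\int_0^{\bar z}\varphi_r(z)z^\delta\,dz+\int(1-e^{-zr})\,\nu(dz),\qquad\nu(dz)=c_\delta z^{\delta-2}\mathbf 1_{\{z>\bar z\}}dz .\tag{2.6}$$

Fix an integer $K\ge\frac1H\vee\frac3\eta$. On $[0,z_0]$ and on each $[z_k,z_{k+1}]\subset[z_0,\bar z]$, take the $K$-point Gauss rule for the measure $z^\delta dz$. It has positive weights and is exact for polynomials of degree less than $2K$. Denote all the nodes by $y_1<\dots<y_{J-1}$ and their weights by $\mu_j$. Then $J\le CN^\eta\log N$.

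After rescaling to $[0,1]$, the measures are proportional to $x^\delta dx$ or $(1+N^{-\eta}x)^\delta dx$. So the rescaled nodes converge to the Gauss–Legendre nodes. Consequently, $y_1\ge cz_0$, $y_{j+1}\ge(1+cN^{-\eta})y_j$ and $\mu_j\le Cy_j$. Set
$$A_j^2=c_\delta\mu_j/y_j^2\quad(j<J),\qquad\varsigma^2=\frac{c_\delta\bar z^\delta}\delta-c_\delta\sum_{j<J}\frac{\mu_j}{y_j}.$$
Since $\delta J\to0$, we have $\varsigma\to1$.

We replace $\nu$ by one atom $A_J^2\delta_{y_J}$ that matches two of its moments. With $s=1/(2H)$, we require
$$A_J^2y_J^{-ks}=\int z^{-ks}\nu(dz)=\frac{c_\delta\,\bar z^{\,\delta-1-ks}}{1-\delta+ks},\qquad k=1,2 .\tag{2.7}$$
This gives $(y_J/\bar z)^s=(1-\delta+2s)/(1-\delta+s)\in[3/2,2]$ and $A_J^2y_J\le C\delta$. Finally, put $\xi_j=\sqrt{2y_j}$ for $1\le j\le J$. Then $A_j\xi_j\le C\sqrt\delta$ for all $j$, and (2.5) and $\xi_J\le N^\eta$ follow.

Taking $r=|t|^{2H}$ in (2.6), we obtain $V_0-V_1=E_1+E_2+E_3$. The three terms are the errors made on $[0,z_0]$, on $[z_0,\bar z]$ and on $(\bar z,\infty)$. Since $\Sigma(V_1)\ge\varsigma^2T(\phi_H)$, Lemma 2.1 applies to $\Sigma=\Sigma(V_1)$. By (2.1), it suffices to show that $\|\Sigma^{-1/2}\Sigma(E_i)\Sigma^{-1/2}\|_{\rm HS}\to0$ for $i=1,2,3$.

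*Low frequencies.* By scaling, $E_1(t)=c_\delta z_0^{\delta-1}F(|t/M|^{2H})$, where $F(x)$ is the error of the Gauss rule for $\int_0^1\varphi_x(z)z^\delta dz$. The function $F$ is entire, and it vanishes at zero to order $2K+2$ because the rule is exact on polynomials of degree less than $2K$. Moreover, $\partial_x\varphi_x(z)=(e^{-zx}-1)/z$ and $\partial_x^2\varphi_x(z)=-e^{-zx}$. Hence $|F'(x)|\le C(1+\log x)$ and $|F''(x)|\le C/x$ for $x\ge1$. All these bounds are uniform for small $\delta$. Since $KH\ge1$ and $H<1/4$, it follows that $E_1\in C^2(\mathbb R)$, that $E_1'(\pm\infty)=0$, and that
$$|E_1''(t)|\le C\delta M^{2H-2}(1+|t|/M)^{-3/2}.$$

By (2.2), $\gamma_k(E_1)=\frac12\int(\chi*\chi)(t-k)E_1''(t)\,dt$. So $\gamma_k(E_1)$ obeys the same bound with $t=k$. Also $\sum_k\gamma_k(E_1)=0$, because the integer translates of $\chi*\chi$ sum to one. The symbol $\psi(\lambda)=\sum_k\gamma_k(E_1)(\cos k\lambda-1)$ of $\Sigma(E_1)$ therefore satisfies
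$$|\psi(\lambda)|\le C\delta M^{2H-1/2}|\lambda|^{1/2},\qquad\int_{-\pi}^\pi\psi^2\le C\delta^2M^{4H-3}.$$
We use the first estimate for $|\lambda|\le1/M$ and the second elsewhere. This gives $\int\psi^2|\lambda|^{4H-2}d\lambda\le C\delta^2/M$. Since $N\delta^2/M=N^{-\eta}$, Lemma 2.1 settles the case $i=1$.

*Middle frequencies.* We have $|\partial_z^{2K}\varphi_r(z)|\le Cr^2z^{-2K}$. On $[z_k,z_{k+1}]$, the function $\varphi_r$ is thus within $Cr^2N^{-2K\eta}$ of a polynomial of degree less than $2K$. Hence $|E_2(t)|\le CN^{2-2K\eta}\le CN^{-4}$ for $|t|\le N$. The case $i=2$ follows from $\|\Sigma^{-1}\|\le CN$.

*High frequencies.* Up to an additive constant, which does not contribute to (2.2), we have $E_3(t)=-h(|t|)$ with
$$h(t)=\int e^{-zt^{2H}}(\nu-A_J^2\delta_{y_J})(dz).$$
Since $\int_0^\infty t^{k-1}e^{-zt^{2H}}dt=s\Gamma(ks)z^{-ks}$, condition (2.7) gives $\int_0^\infty h\,dt=\int_0^\infty th\,dt=0$. By (2.2), $\gamma_k(E_3)=\int_0^\infty\chi_kh\,dt$, where $\chi_k$ is bounded uniformly in $k$ and affine on $[0,1]$. Subtracting this affine function from $\chi_k$ on the whole half-line, we get
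$$|\gamma_k(E_3)|\le C\int_1^\infty te^{-\bar zt^{2H}}dt .$$
This is negligible, and the case $i=3$ follows as before. ∎

The next lemma is a version of McLeish's mixingale inequality [14].

**Lemma 2.3.** *Let $X_1,\dots,X_n$ be adapted to $(\mathcal F_i)_{i=0}^n$. Suppose that $\|\mathbb E[X_i\mid\mathcal F_{i-k}]\|_2\le\varphi(k)$ for $0\le k\le i$, where $\varphi$ is nonincreasing. Then, for every $x\in\mathbb R^n$,*
$$\Big\|\sum_ix_iX_i\Big\|_2\le2|x|\sum_{k\in\{0,1,2,4,8,\dots\},\ k\le n}\sqrt{1+k}\,\varphi(k).$$

*Proof.* For $k$ in the indicated set, let $k'=1\vee2k$ and
$$X_i^k=\mathbb E[X_i\mid\mathcal F_{(i-k)^+}]-\mathbb E[X_i\mid\mathcal F_{(i-k')^+}].$$
Then $X_i=\mathbb E[X_i\mid\mathcal F_0]+\sum_kX_i^k$ and $\|X_i^k\|_2\le\varphi(k)$. The variables $X_i^k$ and $X_j^k$ are orthogonal if $|i-j|\ge1\vee k$. Splitting into residue classes gives $\|\sum_ix_iX_i^k\|_2\le\sqrt{1+k}\,\varphi(k)|x|$. The remaining terms contribute at most $|x|(\sum_{i=1}^n\varphi(i)^2)^{1/2}\le|x|\sum_k\sqrt k\,\varphi(k)$. ∎

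We now come to the main estimate. In it, $a$ and $B$ may be arbitrary.

**Lemma 2.4.** *Let $2\le B\le N$ be an integer and let $8a^2B\le1$. Let $u_1,\dots,u_N$ be centered and adapted to a filtration $(\mathcal F_j)_{j\ge-B}$, and suppose that*

*(i) $|\mathbb E[u_i\mid\mathcal F_j]|\le a(1+i-j)^{-1/2}$ a.s. for $-B\le j\le i$;*

*(ii) $\|\mathbb E[u_i\mid\mathcal F_{i-B}]\|_2\le a/N$;*

*(iii) $\|\mathbb E[u_iu_j\mid\mathcal F_{j-B}]-\mathbb E[u_iu_j]\|_2\le a^2/B$ for $0\le i-j\le B$.*

*If $\epsilon$ is a standard normal vector in $\mathbb R^N$ that is independent of $\mathcal F_N$, then, with a universal constant $C$,*
$$\mathrm{TV}\big(\epsilon+u,\ \mathcal N(0,\mathrm{Id}+\operatorname{Cov}u)\big)\le Ca^2(\log N)^3\sqrt{N/B}.\tag{2.8}$$

*Proof. Step 1: innovations.* Put $u_t=u_{\lceil t\rceil}$ and $Z_t=\mathsf W_t+\int_0^tu_s\,ds$ for $t\le N$, where $\mathsf W$ is a Brownian motion independent of $\mathcal F_N$. The unit increments of $Z$ have the law of $\epsilon+u$. Let $(\mathcal Z_s)$ be the filtration of $Z$, and write $\pi_s(\cdot)=\mathbb E[\,\cdot\mid\mathcal Z_s]$.

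We use the filtering theorem of Fujisaki, Kallianpur and Kunita [5]. It states that $I_t=Z_t-\int_0^t\pi_s(u_s)\,ds$ is a $(\mathcal Z_t)$-Brownian motion, and that every bounded $\mathcal F_N$-measurable $\Phi$ satisfies
$$\pi_t(\Phi)=\mathbb E\Phi+\int_0^t\big(\pi_s(\Phi u_s)-\pi_s(\Phi)\pi_s(u_s)\big)\,dI_s .$$
Apply this to $\Phi=u_t$. With $\mathsf k(t,s)=\mathbb E[u_tu_s]$, we get
$$\pi_t(u_t)=\int_0^t\mathsf k(t,s)\,dI_s+e_t,\qquad\mathbb Ee_t^2=\int_0^t\big\|\pi_s(u_tu_s)-\mathsf k(t,s)-\pi_s(u_t)\pi_s(u_s)\big\|_2^2\,ds .\tag{2.9}$$

For $s<t$, write $i=\lceil t\rceil$, $j=\lceil s\rceil$ and $X=u_j\mathbb E[u_i\mid\mathcal F_j]$. Since $\mathcal Z_s\subset\mathcal F_j\vee\sigma(\mathsf W)$, we have $\pi_s(u_tu_s)=\pi_s(X)$, and also $\mathsf k(t,s)=\mathbb EX$. By (i),
$$|X|\le a^2(1+i-j)^{-1/2},\qquad|\pi_s(u_t)|\le a(1+i-j)^{-1/2}.\tag{2.10}$$
The filtering equation then gives $\mathbb E\pi_t(u_t)^2\le Ca^4\log N$ for every $t$. It follows that
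$$\int_0^t\|\pi_s(u_t)\pi_s(u_s)\|_2^2\,ds\le Ca^6(\log N)^2\le Ca^4(\log N)^2/B .\tag{2.11}$$
If $i-j>B$, then (ii) gives $\|\pi_s(X)-\mathbb EX\|_2\le\|X\|_2\le a^2/N$.

*Step 2: revealing the distant past.* Let $i-j\le B$ and $\mathcal H=\mathcal F_{j-B}$. We claim that
$$\widehat X:=\mathbb E[X\mid\mathcal Z_s\vee\mathcal H]-\mathbb E[X\mid\mathcal H]\qquad\text{satisfies}\qquad\mathbb E\widehat X^2\le C\|X\|_\infty^2(\log N)^4/B .\tag{2.12}$$
Put $s_0=(j-B)^+$. Given $\mathcal H$, the path of $Z$ up to $s_0$ is independent of $(X,u)$ and of the later increments of $\mathsf W$. So only the increments of $Z$ on $[s_0,s]$ matter.

Let $\mathbb E'$ denote integration of $(X,u)$ under its conditional law given $\mathcal H$, with $Z$ held fixed. Let $\mathbb E_0$ denote integration of the increments of $Z$ on $[s_0,s]$ under Wiener measure. Set
$$\Lambda=\exp\Big(\int_{s_0}^su\,dZ-\frac12\int_{s_0}^su^2\,dr\Big),\qquad\bar\Lambda=\mathbb E'\Lambda,\qquad X^0=X-\mathbb E'X .$$
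Bayes' formula gives $\widehat X=\mathbb E'[X^0\Lambda]/\bar\Lambda$ and $\mathbb E[\widehat X^2\mid\mathcal H]=\mathbb E_0[\bar\Lambda\widehat X^2]$.

Consider the operator $\mathcal S=\mathbb E'[u\otimes u]$ on $L^2[s_0,s]$. Its rank is at most $B$. Lemma 2.3, applied conditionally on $\mathcal H$ with the bound (i), gives $\|\mathcal S\|\le Ca^2(\log N)^2$. Hence
$$\|\mathcal S\|+\|\mathcal S\|_{\rm HS}^2\le C(\log N)^4/B .$$
Let $\Phi$ be bounded, and let $(\tilde\Phi,\tilde u)$ be a conditionally independent copy of $(\Phi,u)$. In $L^2[s_0,s]$ we have $|\langle u,\tilde u\rangle|\le a^2B\le1$. Since $|e^x-1-x|\le x^2$ for $|x|\le1$,
$$\begin{aligned}\mathbb E_0\big(\mathbb E'[\Phi\Lambda]-\mathbb E'\Phi\big)^2&=\mathbb E'\big[\Phi\tilde\Phi\,(e^{\langle u,\tilde u\rangle}-1)\big]\\&\le\big\|\mathbb E'[\Phi u]\big\|_{L^2}^2+\|\Phi\|_\infty^2\,\mathbb E'\langle u,\tilde u\rangle^2\le\|\Phi\|_\infty^2\big(\|\mathcal S\|+\|\mathcal S\|_{\rm HS}^2\big).\end{aligned}$$
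Distinguishing the cases $\bar\Lambda\ge1/2$ and $\bar\Lambda<1/2$ shows that
$$\bar\Lambda\widehat X^2\le2\big(\mathbb E'[X^0\Lambda]\big)^2+2\|X^0\|_\infty^2(\bar\Lambda-1)^2 .$$
Applying the preceding estimate with $\Phi=X^0$ and with $\Phi=1$ proves (2.12).

By Jensen's inequality and (iii), $\|\pi_s(X)-\mathbb EX\|_2\le\|\widehat X\|_2+a^2/B$. Together with (2.9)–(2.12), this yields
$$\mathbb E\int_0^Ne_t^2\,dt\le CNa^4(\log N)^5/B .\tag{2.13}$$

*Step 3: comparison with a Gaussian law.* Let $\mathcal K$ be the operator on $L^2[0,N]$ with kernel $\mathsf k(t,s)\mathbf 1_{\{s<t\}}$. By (2.10), (ii) and Schur's test,
$$\|\mathcal K\|\le4a^2\sqrt B\le\frac1{2\sqrt B},\qquad\|\mathcal K\|_{\rm HS}^2\le CNa^4\log N .$$
The process $\tilde e=(\mathrm{Id}+\mathcal K)^{-1}e$ is adapted, because $\mathcal K$ is a Volterra operator, and $\int\tilde e^2\le4\int e^2$. With $\tilde I=I+\int_0^\cdot\tilde e\,dt$, equation (2.9) becomes
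$$dZ_t=d\tilde I_t+\Big(\int_0^t\mathsf k(t,s)\,d\tilde I_s\Big)dt .$$
As $\mathsf k$ is piecewise constant, this expresses $Z$ as a fixed linear function of the path $\tilde I$.

The law of a Brownian motion plus an adapted drift $\tilde e$ has relative entropy at most $\frac12\mathbb E\int\tilde e^2$ with respect to Wiener measure [11, Proposition 1]. By Pinsker's inequality and (2.13), replacing $\tilde I$ by a Brownian motion costs at most the right-hand side of (2.8).

After this replacement, $dZ$ is centered Gaussian with covariance operator $\mathrm{Id}+\mathcal K+\mathcal K^*+\mathcal K\mathcal K^*$. The first three terms give the unit increments the covariance matrix $\mathrm{Id}+\operatorname{Cov}u$. The last term has Hilbert–Schmidt norm at most $\|\mathcal K\|\,\|\mathcal K\|_{\rm HS}\le Ca^2\sqrt{N\log N/B}$. Now (2.1) completes the proof. ∎

To apply the lemma, we use the Mandelbrot–Van Ness representation [13] of a fractional Brownian motion $W$ that starts at time $t_*$:
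$$W_t=c_H\int_{\mathbb R}\big((t-v)_+^{H-1/2}-(t_*-v)_+^{H-1/2}\big)\,d\beta_v,\qquad t\ge t_* .$$
Let $\mathcal F_s$ be generated by the increments of the Brownian motion $\beta$ up to time $s$, together with any independent initial data. For $t_*\le s<t$, write
$$W_t=\widehat W_t+R_t,\qquad R_t=c_H\int_s^t(t-v)^{H-1/2}d\beta_v .$$
Then $R$ is independent of $\mathcal F_s$, and $\widehat W$ is $\mathcal F_s$-measurable and smooth on $(s,\infty)$. Moreover,
$$\|R_t\|_2=c_H'(t-s)^H,\qquad\|\widehat W_t'\|_2=c_H''(t-s)^{H-1}.$$
For $t,t_0>s$, put $\widetilde W_t=\widehat W_{t_0}+\big(\frac{t_0-s}{t-s}\big)^HR_t$. Given $\mathcal F_s$, this variable has the same law as $W_{t_0}$, and
$$\|\widetilde W_t-W_t\|_2\le C|t-t_0|\,\big((t\wedge t_0)-s\big)^{H-1}.\tag{2.14}$$
These facts hold for all $H<1/2$, with constants that are locally uniform in $H$.

Let $\theta_1,\dots,\theta_J$ be independent, uniform on $[0,2\pi]$, and independent of $W$. With the amplitudes and frequencies of Lemma 2.2, define
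$$f(x)=\sum_{j=1}^JA_j\cos(\xi_jx+\theta_j),\qquad U_t=f(W_t).$$
Then $\|f'\|_\infty\le A$ and $\|f\|_\infty\le\sum_jA_j\le A/\omega$. Because the phases are uniform, $U$ is centered and stationary, and its law does not depend on $t_*$. Its variogram is $V_1(t)-\varsigma^2|t|^{2H}$. We take $t_*=-2N$ and include the phases in $\mathcal F_s$.

With $p=\lfloor B/2\rfloor-1$, define the linear filter
$$\mathscr P_iX=\int_{i-1}^i\Big(p^{-1/2-H}X_t+\sum_{k=1}^pk^{-3/2-H}(X_t-X_{t-k})\Big)dt=:\sum_{k=0}^p\ell_k\bar X_{i-k}.$$
It uses only the values of $X$ on $[i-B/2,i]$, and $\sum_k|\ell_k|\le C$.

**Lemma 2.5.** *For every constant $c_0>0$, the vector $u_i=c_0D^{-1/2}\mathscr P_iU$, $1\le i\le N$, satisfies (2.8), with a constant that does not depend on $N$.*

*Proof. Step 1: conditional means.* We have $|\mathbb E[\cos(\xi_jW_t+\theta_j)\mid\mathcal F_s]|\le e^{-c\xi_j^2(t-s)^{2H}}$ for $s<t$. Since $\omega B^H\ge N^\eta$, it follows that
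$$|\mathbb E[u_i\mid\mathcal F_s]|\text{ has a negligible deterministic bound for }s\le i-B .\tag{2.15}$$
Now let $h=i-s\in[0,B]$, $t\in[i-1,i]$ and $q\ge2$. The $L^q$-norm of $\mathbb E[U_t-U_{t-k}\mid\mathcal F_s]$ is always at most $C_qAk^H$. If $k\le h/2-1$, it is at most $C_qAkh^{H-1}$ by (2.14). We sum these bounds against $k^{-3/2-H}$ and use $p^{-1/2-H}A/\omega\le CAB^{-1/2}$. Together with (2.15), this gives
$$\|\mathbb E[u_i\mid\mathcal F_s]\|_q\le C_qaN^{-\eta}(1+i-s)^{-1/2},\qquad-B\le s\le i .\tag{2.16}$$

*Step 2: conditional products.* Let $0\le i-j\le B$ and $s=j-B$. The product $u_iu_j$ involves $U_xU_y$ only for $x,y\in[s+B/2,s+2B]$. Expanding $U_xU_y$ gives the diagonal part $\frac12\sum_kA_k^2\cos\xi_k(W_x-W_y)$, plus multiples of terms
$$\cos(\xi W_x+\xi'W_y+\theta)\qquad\text{with }|\xi+\xi'|\ge\omega .$$
The coefficients of the latter have total mass at most $(A/\omega)^2$.

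Choose a smooth function $\zeta$ that vanishes near $0$ and equals $1$ on $[1/2,2]$. Abel's equation $c_H\int_0^t(t-v)^{H-1/2}\zeta_*(v)\,dv=\zeta(t)$ has a bounded solution on $[0,2]$, namely a multiple of $\int_0^v(v-r)^{-1/2-H}\zeta'(r)\,dr$. The variable
$$G=B^{-H-1/2}\int_s^{s+2B}\zeta_*\big((v-s)/B\big)\,d\beta_v$$
satisfies $\mathbb EG^2\le CB^{-2H}$ and $\mathbb E[GR_x]=\mathbb E[GR_y]=1$. By the Cauchy–Schwarz inequality, $\operatorname{Var}(\xi R_x+\xi'R_y)\ge c\omega^2B^{2H}\ge cN^{2\eta}$. Hence the off-diagonal terms have negligible conditional expectations given $\mathcal F_s$.

For a diagonal term with frequency $\xi$, put
$$z=|x-y|,\qquad v=\operatorname{Var}(R_x-R_y)=z^{2H}-\mathbb E(\widehat W_x-\widehat W_y)^2 .$$
Up to a deterministic summand, $\mathbb E[\cos\xi(W_x-W_y)\mid\mathcal F_s]$ equals
$$\Psi(x,y)=e^{-\xi^2v/2}\big(\cos\xi(\widehat W_x-\widehat W_y)-1\big).$$
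Let $\Theta$ be the supremum of $|\widehat W'|$ on $[s+B/2,s+2B]$. By scaling, $\|\Theta\|_4\le CB^{H-1}$. Let $\partial$ stand for one of $1,\partial_x,\partial_y,\partial_x\partial_y$, and let $r$ be its order. We have $v\ge cz^{2H}$ and $|\partial v|\le Cz^{2H-r}$. So, for $x\ne y$,
$$\big|\partial e^{-\xi^2v/2}\big|\le Cz^{-r},\qquad\big|\partial\big(\cos\xi(\widehat W_x-\widehat W_y)-1\big)\big|\le\xi^2\Theta^2z^{2-r}.$$
Therefore $|\partial\Psi|\le C\xi^2\Theta^2z^{2-r}\le C\xi^2\Theta^2B^{2-r}$. In particular, $\Psi$ is $C^1$ across the diagonal, and $\partial_x\Psi$ is Lipschitz in $y$.

For a Lipschitz function $X$ on $[i-B/2,i]$,
$$|\mathscr P_iX|\le C\big(B^{-1/2-H}\sup|X|+B^{1/2-H}\operatorname{Lip}X\big).$$
Applying $\mathscr P_i$ and $\mathscr P_j$ in the two variables of $\Psi$ thus produces a random variable bounded by $C\xi^2\Theta^2B^{1-2H}$. Its $L^2$-norm is at most $C\xi^2/B$. Since $\sum_kA_k^2\xi_k^2\le A^2$, we conclude that
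$$\|\mathbb E[u_iu_j\mid\mathcal F_{j-B}]-\mathbb E[u_iu_j]\|_2\le Ca^2N^{-2\eta}/B .\tag{2.17}$$

*Step 3: stopping.* It remains to turn (2.16) into the almost sure bound (i). The martingales $\mathsf M_s^i=\mathbb E[u_i\mid\mathcal F_s]$, $s\ge-B$, are continuous. Let $\tau$ be the first time at which, for some $i\le N$, $|\mathsf M_s^i|$ reaches the nondecreasing barrier $a(1+(i-s)^+)^{-1/2}$. By (2.15), all the martingales start below their barriers. Doob's inequality on unit intervals and (2.16) give $\mathbb P(\tau\le N)\le C_qN^{2-q\eta}$ for every $q$. So this probability is negligible.

Put $u_i'=\mathsf M_{\tau\wedge i}^i$. These variables are centered and adapted, and $\mathbb E[u_i'\mid\mathcal F_j]=\mathsf M^i_{\tau\wedge j}$ for $j\le i$. Hence $u'$ satisfies (i). The vectors $u$ and $u'$ have bounded entries and agree outside an event of negligible probability. Since $a\ge1/N$, conditions (ii) and (iii) for $u'$ follow from (2.15) and (2.17).

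By (2.4), Lemma 2.4 applies to $u'$. Passing back to $u$ changes the law of $\epsilon+u'$ negligibly. By (2.1), the same is true of its Gaussian counterpart. ∎

**Lemma 2.6.** *Let $U^1,\dots,U^D$ be independent copies of $U$, and let $U^*=D^{-1/2}\sum_lU^l$. If $W$ is an independent fractional Brownian motion with Hurst parameter $H$, then*
$$\mathrm{TV}\big(\Delta(\varsigma\bar W+\bar U^*),\ \mathcal N(0,\Sigma(V_1))\big)\longrightarrow0 .$$

*Proof.* The polynomial
$$\ell(z)=\sum_{k=0}^p\ell_kz^k=p^{-1/2-H}+\sum_{k=1}^pk^{-3/2-H}(1-z^k)$$
has positive real part on the closed unit disc. Moreover, $\operatorname{Re}\ell(e^{\mathrm i\lambda})\ge c|\lambda|^{1/2+H}$ on $[-\pi,\pi]$. To see this, use the first term if $|\lambda|\le1/p$, and the terms with $k\le1\vee|\lambda|^{-1}$ otherwise.

Thus, for independent standard normal $(\epsilon_i)_{i\in\mathbb Z}$, the recursion $\sum_k\ell_kG_{i-k}=\epsilon_i$ has a stationary causal solution. Its first differences have spectral density at most $C|\lambda|^{1-2H}$. By (2.3), there is a constant $c_0$ such that $\varsigma\Delta\bar W$ has the law of $c_0^{-1}\Delta G$ plus an independent Gaussian vector.

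Let $\mathsf L$ be the lower triangular matrix $(\ell_{i-j})_{i,j=1}^N$. The vector $(G_i)_{i=1}^N$ equals $\mathsf L^{-1}\epsilon$ plus a function of $(\epsilon_i)_{i\le0}$. So, for every process $X$ that is independent of $W$,
$$\Delta(\varsigma\bar W+\bar X)\overset{d}{=}c_0^{-1}\Delta\mathsf L^{-1}(\epsilon+c_0\mathsf L\bar X)+G',$$
where $G'$ is independent of $(\epsilon,X)$ and its law does not depend on $X$. Let $U^\circ$ be a centered Gaussian process with the covariance of $U$. It therefore suffices to compare the laws of $\epsilon+c_0\mathsf L\bar X$ for $X=U^*$ and $X=U^\circ$.

For both choices, $\|X_t\|_2\le A/\omega$. Hence $(\mathsf L\bar X)_i-\mathscr P_iX=-\sum_{k\ge i}\ell_k\bar X_{i-k}$ has $L^2$-norm at most $Ci^{-1/2-H}A/\omega$. Since $\mathrm{TV}(\epsilon+x,\epsilon+y)\le|x-y|$, replacing $\mathsf L\bar X$ by $(\mathscr P_iX)_{i\le N}$ costs at most $CA/\omega\to0$.

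Finally, $(c_0\mathscr P_iU^*)_{i\le N}$ is a sum of $D$ independent copies of the vector $u$ in Lemma 2.5. We replace them one at a time by Gaussian vectors with the same covariance. The total cost is at most $CDa^2(\log N)^3\sqrt{N/B}$, which tends to zero by (2.4). ∎

*Proof of Theorem 1.2.* Let $\delta=N^{-\rho}$ and $H_0=(1-\delta)H$. We construct random links $g^0,g^1$, independent of the factors, that belong to $\mathcal A_{d_N}$ with probability tending to one. We then show that the laws of the observations under $(H_0,g^0)$ and $(H,g^1)$ have total variation distance $o(1)$.

This suffices. Indeed, the events $\{|\widehat H_N-H_0|<H\delta/2\}$ and $\{|\widehat H_N-H|<H\delta/2\}$ are disjoint, so the two error probabilities sum to at least $1-o(1)$. Since (1.2) is strict, we may run the argument with a smaller $\rho$ than the given one, which absorbs the factor $H/2$. In particular, we may assume $\rho<1/2$ if $H<1/4$.

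Suppose first that $H<1/4$. Let $f_1,\dots,f_D$ be independent copies of $f$, with phases $\theta_{l,j}$, and let $\Upsilon$ be an independent uniform variable on $[0,1]$. Since $D+1\le d_N$, we can define
$$g^0(x)=\Upsilon+N^{H_0-H}x_1,\qquad g^1(x)=\Upsilon+\varsigma x_1+N^{-H}D^{-1/2}\sum_{l=1}^Df_l(N^Hx_{l+1}).$$
As $N^{H_0-H}\to1$, we have $g^0\in\mathcal A_{d_N}$. Moreover, by (2.4),
$$\varsigma^2\le|\nabla g^1|^2\le\varsigma^2+A^2,\qquad\|\nabla^2g^1\|_{\rm HS}\le N^{H+\eta}A\to0 .$$
For fixed phases, $\mathbb Ef_l(N^H\sqrt v\,\mathsf Z_1)=\sum_jA_je^{-vN^{2H}\xi_j^2/2}\cos\theta_{l,j}$. So the Lipschitz constant of $v\mapsto\mathbb Eg^1(\sqrt v\,\mathsf Z)$ is at most
$$N^H\sum_jA_j\xi_j^2\,\Big|D^{-1/2}\sum_l\cos\theta_{l,j}\Big| .$$
The mean of this quantity is at most $N^{H+\eta}A$. Hence $g^1\in\mathcal A_{d_N}$ with probability tending to one.

The observations are in bijection with the pair consisting of $NY_{1/N}$ and the vector
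$$\mathcal Y=N^{1+H}\big(Y_{(i+1)/N}-2Y_{i/N}+Y_{(i-1)/N}\big)_{1\le i<N}.$$
Under either hypothesis, $NY_{1/N}=\Upsilon+\mathcal E$, where $(\mathcal E,\mathcal Y)$ is independent of $\Upsilon$ and $\mathbb E|\mathcal E|\to0$. The pair is therefore within total variation distance $\mathbb E|\mathcal E|$ of $(\Upsilon,\mathcal Y)$, and only the laws of $\mathcal Y$ need to be compared.

By self-similarity, $\mathcal Y$ has law $\mathcal N(0,\Sigma(V_0))$ under $(H_0,g^0)$. Under $(H,g^1)$, it has the law of $\Delta(\varsigma\bar W+\bar U^*)$. Lemmas 2.2 and 2.6 show that the distance between these laws tends to zero.

It remains to treat $\rho>1/2$, where the following argument works for every $H<1/2$. Keep $g^0$ and take $g^1(x)=\Upsilon+x_1$. The two laws of $\mathcal Y$ are now $\mathcal N(0,T(\phi_{H_0}))$ and $\mathcal N(0,T(\phi_H))$. Differentiating (2.3) in the Hurst parameter gives
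$$|\phi_{H_0}(\lambda)-\phi_H(\lambda)|\le C\delta\big(1+|\log|\lambda||\big)|\lambda|^{1-2H}.$$
By Lemma 2.1 and (2.1), the distance is at most $C\delta\sqrt N\to0$. ∎

The derivatives of order $k\ge2$ of the nonlinear link $g^1$ have Hilbert–Schmidt norm at most $N^{(k-1)(H+\eta)}A$. This tends to zero if $\rho>2(k-1)H$ and $\eta$ is small, which proves the first statement in Remark 1.6.

## 3. Proof of Theorem 1.3

In this section, $W=W^H$ is $d$-dimensional, and we use the decomposition preceding (2.14) in each coordinate, with $t_*=0$. Constants depend only on $\mathcal I$, $L$, $m$ and $d$. They do not depend on $d$ if $g\in\mathcal A_d$. The dimension can enter only through the first lemma.

**Lemma 3.1.** *Let $(X,X')$ be a centered Gaussian pair in $\mathbb R^d\times\mathbb R^d$ whose coordinate pairs $(X_l,X_l')$ are i.i.d., with variances at most one. Put $\varrho=\|X_1-X_1'\|_2$. Then*
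$$\|g(X)-g(X')\|_4+\big\||\nabla g(X)|^2-|\nabla g(X')|^2\big\|_2\le C\varrho .$$

*Proof.* For $g\in\mathcal G_d$, both $g$ and $|\nabla g|^2$ are Lipschitz, which gives the claim with $C$ depending on $d$.

For $g\in\mathcal A_d$, additivity implies $\sum_l\|g_l'\|_\infty^2\le L^2$ and $\sum_l\|g_l''\|_\infty^2\le L^2$. The second norm is thus at most $2\sum_l\|g_l'\|_\infty\|g_l''\|_\infty\varrho\le2L^2\varrho$. The variables $g_l(X_l)-g_l(X_l')$ are independent, so their centered sum has $L^4$-norm at most $C(\sum_l\|g_l'\|_\infty^2)^{1/2}\varrho$. The mean of their sum is bounded by $L|\operatorname{Var}X_1-\operatorname{Var}X_1'|\le2L\varrho$. ∎

Let $\psi=1$ on $[1/4,3/4]$ and $\psi=-1$ on the rest of $[0,1]$. With $h=2^{-n}$, put
$$\mathcal V_n=h\sum_{i=1}^{2^n}\Big(\int_0^1\psi(x)g(W_{(i-1+x)h})\,dx\Big)^2,\qquad Q=\int_0^1|\nabla g(W_t)|^2\,dt .$$
Then $Q\ge L^{-2}$ and $\widehat{\mathscr R}_n(\lambda Y)=-\frac1{2n}\log_2(64\lambda^2\mathcal V_n)$. The constant
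$$\tau_H=-\frac12\iint\psi(x)\psi(y)|x-y|^{2H}\,dx\,dy$$
is the variance of one coordinate of $\int_0^1\psi(t)W_t\,dt$. It is bounded away from zero on $\mathcal I$.

**Lemma 3.2.** *We have $\|2^{2Hn}\mathcal V_n-\tau_HQ\|_2\le C2^{-(2H\wedge1/2)n}$.*

*Proof.* Fix $x\ne y$ in $[0,1]$. Put $r=(h|x-y|)^{2H}$, $t_0=(i-1+x)h$, $t_1=(i-1+y)h$ and
$$\Xi_i=\frac{(g(W_{t_1})-g(W_{t_0}))^2}r-\frac1h\int_{(i-1)h}^{ih}|\nabla g(W_t)|^2\,dt .$$
Since $\int\psi=0$,
$$2^{2Hn}\mathcal V_n-\tau_HQ=-\frac12\iint\psi(x)\psi(y)|x-y|^{2H}\,h\sum_i\Xi_i\,dx\,dy .$$
It is therefore enough to bound $\|h\sum_i\Xi_i\|_2$ uniformly in $x$ and $y$. Lemma 3.1 gives $\|\Xi_i\|_2\le C$.

Let $2\le k\le i$, $s=(i-k)h$ and $\mathbb E'=\mathbb E[\,\cdot\mid\mathcal F_s]$. For $t\in[(i-1)h,ih]$, let $\widetilde W_t$ be the coupling in (2.14) with reference time $t_0$. Each coordinate of $\widetilde W_t-W_t$ has $L^2$-norm at most $Ck^{H-1}$, and at most $C\sqrt r\,k^{H-1}$ if $t=t_1$. Since $\widetilde W_t$ and $W_{t_0}$ have the same conditional law, Lemma 3.1 yields
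$$\big\|\mathbb E'\big[|\nabla g(W_t)|^2-|\nabla g(W_{t_0})|^2\big]\big\|_2\le Ck^{H-1}.\tag{3.1}$$
Factoring a difference of squares and using Lemma 3.1 again gives
$$\big\|(g(W_{t_1})-g(W_{t_0}))^2-(g(\widetilde W_{t_1})-g(W_{t_0}))^2\big\|_2\le Crk^{H-1}.\tag{3.2}$$

Given $\mathcal F_s$, the vectors $W_{t_0}$ and $\widetilde W_{t_1}$ are jointly Gaussian. They have a common mean, a common covariance $v\,\mathrm{Id}$, and a cross-covariance $v'\,\mathrm{Id}$. The number $\tilde r=2(v-v')$ is the variance of a coordinate of their difference, so $|\tilde r-r|\le Crk^{H-1}$.

For a Gaussian pair $(X,X')$ with these marginals and cross-covariance $w\,\mathrm{Id}$, put $\Phi(w)=\mathbb E[g(X)g(X')]$. Gaussian integration by parts, in the form of Price's theorem [16], gives
$$\Phi'(w)=\mathbb E[\nabla g(X)\cdot\nabla g(X')],\qquad\Phi''(w)=\mathbb E\langle\nabla^2g(X),\nabla^2g(X')\rangle_{\rm HS}.$$
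Thus $|\Phi''|\le L^2$. Taylor's formula for $2(\Phi(v)-\Phi(v'))$ shows that
$$\big|\mathbb E'(g(\widetilde W_{t_1})-g(W_{t_0}))^2-\tilde r\,\mathbb E'|\nabla g(W_{t_0})|^2\big|\le L^2\tilde r^2/4 .\tag{3.3}$$

Combining (3.1)–(3.3) with the bound $\|\Xi_i\|_2\le C$ for $k=0,1$, we obtain
$$\|\mathbb E[\Xi_i\mid\mathcal F_{(i-k)h}]\|_2\le C\big(h^{2H}+(1+k)^{H-1}\big),\qquad0\le k\le i .$$
Since $H$ is bounded away from $1/2$, Lemma 2.3 gives
$$\Big\|h\sum_i\Xi_i\Big\|_2\le C\sqrt h\,\big(h^{2H-1/2}+1\big)=C\big(h^{2H}+h^{1/2}\big).\qquad∎$$

*Proof of Theorem 1.3.* By Lemma 3.2, Chebyshev's inequality and $Q\ge L^{-2}$, the event
$$\Big|\frac{2^{2Hk}\mathcal V_k}{\tau_HQ}-1\Big|\le\frac\varepsilon6\qquad\text{for all }n-m-1\le k\le n$$
has probability at least $1-C\varepsilon^{-2}2^{-(4H\wedge1)n}$. On this event, the numbers $e_k=-\frac12\log_2\big(2^{2Hk}\mathcal V_k/(\tau_HQ)\big)$ are well defined and satisfy $|e_k|\le\varepsilon/6$.

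Put $\gamma=-\frac12\log_2(64\lambda^2\tau_HQ)$, which ranges over $\mathbb R$ as $\lambda$ ranges over $(0,\infty)$. Then
$$\widehat{\mathscr R}_k(\lambda Y)=H+\frac{\gamma+e_k}k,\qquad\widehat{\mathscr R}_k(\lambda Y)-\widehat{\mathscr R}_{k-1}(\lambda Y)=\frac{(k-1)e_k-ke_{k-1}-\gamma}{k(k-1)} .$$
The value of $\gamma$ that corresponds to $\lambda_n$ is thus a convex combination of the numbers $(k-1)e_k-ke_{k-1}$ with $n-m\le k\le n$. Its absolute value is at most $n\varepsilon/3$. Consequently, $|\mathscr R_n^s(Y)-H|\le\varepsilon/3+\varepsilon/6<\varepsilon$. ∎
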